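\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vect}{\operatorname{vec}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of Consistency for Sparse Differences of Inverse Spectral Density Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Sultan and Ombao classify high-dimensional Gaussian time series by estimating the difference of two inverse spectral density matrices with a lasso penalized D-trace loss. Their main theorem gives support inclusion and error bounds in the maximum and Frobenius norms. We give a short, self-contained proof with the same tuning parameter and error constants, and with a smaller failure probability. The proof constructs no primal-dual witness and inverts no random matrix. Their sure screening theorem follows in a few lines, strengthened to exact recovery. The printed theorem omits two conditions, one on the bias of the periodogram and one on the length of the series. We supply both, and show by examples that the statement is false without them.
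\end{abstract}

\section{Introduction}

Let $\bX_1,\ldots,\bX_n$ be independent stretches of length $T$ of centered, $p$-dimensional, stationary Gaussian time series, with class labels $Y_1,\ldots,Y_n\in\{1,2\}$. Write $n_l$ for the size of class $l$ and $\bS_l(\omega)$ for its spectral density matrix (SDM). A Fourier frequency $\omega_k$ enters the Whittle likelihood ratio of the two classes only if $\bS_2(\omega_k)^{-1}-\bS_1(\omega_k)^{-1}\neq0$. \citet{rso}, referred to as RSO below, assume that these differences are sparse and estimate them directly. Their Theorem 1 states that, with high probability, the estimates have no false positives and are uniformly close to the truth. Their Theorem 2 deduces that a ratio-based screening rule keeps every relevant frequency.

RSO obtain their Theorem 1 by quoting Theorem 1 of \citet{yuan}, so the work lies in that result. Its proof follows \citet{zhangzou} and belongs to the primal-dual witness method \citep{wainwright,ravikumar}. Related penalized quadratic losses are treated in this way by \citet{lin} and \citet{jiang}. One solves a problem restricted to the true support, shows that a block of the sample Hessian is invertible, and bounds the perturbation of its inverse. One then verifies strict dual feasibility and identifies the restricted solution with the estimator. In the spectral domain, \citet{hellstern} avoid both this construction and the irrepresentability condition, but their theorem is a Frobenius bound and does not give support inclusion.

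Our proof works with the estimator itself. Because the sample Hessian is positive semidefinite, the $\ell_1$ norm of the estimator is at most three times that of the target. This crude bound is enough to treat the whole error in the Hessian as a small change in the linear term. The estimator therefore satisfies the optimality conditions of a lasso with the \emph{population} Hessian, and these give both the support and the error bound.

Each ingredient has a history. The closest earlier argument is that of \citet[Lemmas 6.1 and 6.2]{vdgb}, who exclude false positives for the noiseless lasso by a Schur complement. We use their argument in Step 3 of Lemma~\ref{det}. Their Section 11 treats the noisy case, and passes to a population Gram matrix under a compatibility condition. The $\ell_1$ bound is the usual basic inequality for the lasso. Controlling the error of a matrix through the $\ell_1$ norm of the solution is familiar from \citet{rt} and \citet{clime}. Lemma~\ref{conc} is a standard Chernoff bound \citep[cf.][]{lm}. What we add is the observation that these pieces together give the whole theorem, with no witness, no compatibility condition, and no requirement that the Hessian error be small relative to the sparsity.

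\vspace{0.3cm}
\noindent\textbf{Our contribution}:
\begin{itemize}
\item \textit{A short proof}: The main theorem is reduced to one deterministic lemma and one tail bound. Both are proved here, and no result of the papers above is used.
\item \textit{The same constants}: We keep the tuning parameter and the error bounds of RSO. The failure probability improves from $T/p^{\eta-2}$ to $T/(2p^{2\eta-2})$, and the sample size condition no longer involves the sparsity.
\item \textit{Exact screening}: The screening rule returns exactly the relevant frequencies, and assumption A3 of RSO is not needed.
\item \textit{Two necessary corrections}: The bias of the periodogram must be controlled, and the $T$-free probability bound for the supports needs some limit on $T$. Our conditions cover the unbiased case, which the proof in RSO presupposes, and every $T$ for which their error bounds have content.
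\end{itemize}
Section~\ref{method} recalls the estimators, and Section~\ref{theory} states the results. Section~\ref{examples} contains the two counterexamples, and Section~\ref{concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Methodology}\label{method}

\textit{Notations and definitions:} The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathrm F}$ are taken entrywise, and $\|\bA\|_{1,\infty}$ is the largest $\ell_1$ norm of a row of $\bA$. We put $\langle\bA,\bB\rangle=\operatorname{tr}(\bA\bB^\top)$. Maxima and sums over the empty set are zero. The real form of a complex matrix $\bA=\bA^{\mathcal R}+\mathrm i\bA^{\mathcal I}$ is
\[
\widetilde\bA=\begin{bmatrix}\bA^{\mathcal R}&\bA^{\mathcal I}\\-\bA^{\mathcal I}&\bA^{\mathcal R}\end{bmatrix}.
\]
This map preserves sums and products, and turns conjugate transposes into transposes. The Fourier frequencies are $\omega_k=k/T$ for $1\le k\le T'=[T/2]-1$, and we take $T'\geq2$. The SDMs are positive definite. We write
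\[
\Sigma_{lk}=\widetilde{\bS_l(\omega_k)},\qquad \Delta_k=\Sigma_{2k}^{-1}-\Sigma_{1k}^{-1},
\]
so that $\Delta_k$ is the matrix $\widetilde{\mathbf D}_k$ of RSO. All probabilities are conditional on the labels.

\subsection{Estimation of the difference matrices}

Let $z_j(\omega)=T^{-1/2}\sum_{t=1}^TX_j(t)e^{-2\pi\mathrm i\omega t}$ be the Fourier transform of $\bX_j$. Choose weights $W_h\ge0$, $|h|\le H$, that sum to one. Let $\hat\Sigma_{lk}$ be the real form of the averaged smoothed periodogram
\[
\frac1{n_l}\sum_{j:Y_j=l}\ \sum_{|h|\le H}W_h\,z_j(\omega_{k+h})z_j(\omega_{k+h})^*.
\]
Place the real forms of the columns $W_h^{1/2}z_j(\omega_{k+h})$ side by side in a matrix $U_{jk}$. Its entries are centered and jointly Gaussian, and
\begin{equation}\label{gram}
\hat\Sigma_{lk}=\frac1{n_l}\sum_{j:Y_j=l}U_{jk}U_{jk}^\top .
\end{equation}

The objective of RSO separates over frequencies. At $\omega_k$, the estimator $\hat\Delta_k$ is any minimizer of
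\begin{equation}\label{loss}
\tfrac14\langle\hat\Sigma_{1k}\Delta,\Delta\hat\Sigma_{2k}\rangle+\tfrac14\langle\hat\Sigma_{2k}\Delta,\Delta\hat\Sigma_{1k}\rangle-\langle\Delta,\hat\Sigma_{1k}-\hat\Sigma_{2k}\rangle+\lambda_k\|\Delta\|_1 .
\end{equation}
Define
\[
\Gamma_k=\tfrac12(\Sigma_{1k}\otimes\Sigma_{2k}+\Sigma_{2k}\otimes\Sigma_{1k}),\qquad b_k=\vect(\Sigma_{1k}-\Sigma_{2k}),
\]
and define $\hat\Gamma_k,\hat b_k$ in the same way from $\hat\Sigma_{1k},\hat\Sigma_{2k}$. In terms of $x=\vect\Delta$, the objective \eqref{loss} is
\[
\tfrac12x^\top\hat\Gamma_kx-\hat b_k^\top x+\lambda_k\|x\|_1 .
\]
The matrix $\Gamma_k$ is positive definite, and $\hat\Gamma_k$ is positive semidefinite by \eqref{gram}. Also $\Gamma_k\vect\Delta_k=b_k$, because $\Sigma_{1k}\Delta_k\Sigma_{2k}=\Sigma_{2k}\Delta_k\Sigma_{1k}=\Sigma_{1k}-\Sigma_{2k}$.

\subsection{Screening of frequencies}

Let $\Omega=\{\omega_k:\Delta_k\ne0\}$, and let $T_0=T'-|\Omega|$ count the noise frequencies. Sort the numbers $\hat d_k=\|\hat\Delta_k\|_{\mathrm F}$ as $\hat d_{(1)}\le\cdots\le\hat d_{(T')}$. The rule of RSO, which is akin to that of \citet{roy}, is
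\[
\hat T_0=\operatorname*{arg\,max}_{1\le k<T'}\ \hat d_{(k+1)}/\hat d_{(k)},\qquad
\hat\Omega=\{\omega_k:\hat d_k>\hat d_{(\hat T_0)}\}.
\]
A lasso estimate can be exactly zero, so we set $a/0=\infty$ for $a>0$, and $0/0=1$.

\section{Theoretical properties}\label{theory}

As in RSO, $\|\Sigma_{lk}\|_\infty\le2M$ for all $l$ and $k$. Let $S_k=\supp\Delta_k$, $s_k=|S_k|$ and $m_{lk}=\max_j\Sigma_{lk}(j,j)$, and put
\begin{equation}\label{ak}
\alpha_k=1-\|\Gamma_{k,S_k^cS_k}(\Gamma_{k,S_kS_k})^{-1}\|_{1,\infty},\qquad
\kappa_k=\|(\Gamma_{k,S_kS_k})^{-1}\|_{1,\infty}.
\end{equation}
Fix $\eta>2$, and let $L=\eta\ln p+\ln4$ and $\theta=L/\min\{n_1,n_2\}$. The main text of RSO writes $n$ for this denominator. Their appendix identifies it with $\min\{n_1,n_2\}$, as in the theorem they quote. Define
\begin{gather*}
\varepsilon_{lk}=20\sqrt2\,m_{lk}(L/n_l)^{1/2},\qquad
\tau_k=M(\varepsilon_{1k}+\varepsilon_{2k})+\varepsilon_{1k}\varepsilon_{2k},\qquad
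A_k=\frac{M\alpha_k}{4-\alpha_k},\\
\widetilde M_k=24Ms_k(2M^2s_k\kappa_k^2+\kappa_k)/\alpha_k,\qquad
\Lambda_k=\max\{4M/A_k,\ \widetilde M_k(2M+A_k)\}.
\end{gather*}
In the notation of RSO, $\varepsilon_{1k}+\varepsilon_{2k}=(128L)^{1/2}G_{1k}$ and $\varepsilon_{1k}\varepsilon_{2k}=128L\,G_{2k}$. Their tuning parameter and error constant are therefore exactly
\begin{align}
\lambda_k&=\max\{2M(\varepsilon_{1k}+\varepsilon_{2k})/A_k,\ \widetilde M_k\tau_k\},\label{lam}\\
M_{G_k}&=40\sqrt2M\Big[6Ms_k\kappa_k^2(2M+A_k)+\{\kappa_k+3s_k\kappa_k^2A_k(2M+A_k)\}(2+\Lambda_k)\Big].\label{MG}
\end{align}
We make two assumptions, for all $k$ and $l$.
\begin{enumerate}
\item[B1.] $\alpha_k>0$ and $40\sqrt2M\theta^{1/2}\le A_k$.
\item[B2.] $\|\E\hat\Sigma_{lk}-\Sigma_{lk}\|_\infty\le m_{lk}(L/n_l)^{1/2}$.
\end{enumerate}

B1 follows from the hypotheses of Theorem 1 of RSO with $\eta=\eta_1$. Their A1(c) gives $\alpha_k>0$. Their sample size condition, with the constant $C=3200M^2$ fixed in their appendix, reads $40\sqrt2M\theta^{1/2}<\bar\sigma_k$. Here $\bar\sigma_k$ is a minimum of five positive numbers, one of which is $A_k$.

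B2 is not printed in RSO. Their proof applies a theorem on sample covariance matrices to $\hat\Sigma_{lk}$, and so treats the bias as zero. B2 holds in that case, and also allows bias of the order of the sampling error. Example 1 shows that the theorem is false with no condition on the bias.

\begin{remark}
B2 holds for long series with short memory. Suppose that every auto- and cross-covariance function $\gamma$ satisfies $\sum_h|h||\gamma(h)|\le K$. The expected periodogram weights $\gamma(h)$ by $(1-|h|/T)_+$, so it is entrywise within $K/T$ of the SDM. The entries of the SDM are $2\pi K$-Lipschitz. Hence the bias in B2 is at most $K(1+2\pi H)/T$.
\end{remark}

\subsection{Consistent estimation of $\Delta_k$}

\begin{theorem}\label{main}
Assume B1 and B2, and use the tuning parameters \eqref{lam}. For each $k$, with probability at least $1-p^{2-2\eta}$, the objective \eqref{loss} has a minimizer and every minimizer satisfies
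\begin{enumerate}
\item $\supp\hat\Delta_k\subseteq S_k$,
\item $\|\hat\Delta_k-\Delta_k\|_\infty\le M_{G_k}\theta^{1/2}$,
\item $\|\hat\Delta_k-\Delta_k\|_{\mathrm F}\le M_{G_k}s_k^{1/2}\theta^{1/2}$.
\end{enumerate}
These statements hold for all $k$ at once with probability greater than $1-T/(2p^{2\eta-2})$.
\end{theorem}

The last probability is always at least $1-T/p^{\eta-2}$. Taking maxima over $k$ thus gives parts 2 and 3 of Theorem 1 of RSO. It is at least $1-2/p^{\eta-2}$ when $T\le4p^\eta$, which gives their part 1. This range contains all $T<p^{\eta-2}$, and for larger $T$ their parts 2 and 3 are vacuous. Their proof of part 1 treats one fixed $k$, and Theorem~\ref{main} covers that case for every $T$. Example 2 shows that the simultaneous version is false for unrestricted $T$.

\subsection{Consistent screening of frequencies}

\begin{enumerate}
\item[B3.] $T_0\ge1$, and $\|\Delta_k\|_\infty>M_{G_k}\theta^{1/2}$ for all $\omega_k\in\Omega$.
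\end{enumerate}
The first condition is implicit in the construction of RSO. It is needed because the rule always discards at least one frequency. The second is weaker than their A2, which requires every nonzero entry of $\Delta_k$ to exceed twice this level.

\begin{theorem}\label{screen}
Under B1--B3 and with the tuning parameters \eqref{lam},
\[
\Prob[\hat\Omega=\Omega]>1-T/(2p^{2\eta-2}).
\]
\end{theorem}

In particular, $\Prob[\Omega\subseteq\hat\Omega]>1-T/p^{\eta'-2}$ for every $\eta'\le2\eta$. This is the sure screening bound of RSO. They state it for all large $\eta'$, but the exponent has to be tied to the tuning parameter. Otherwise the probability would equal one. That is impossible for $\Omega\neq\emptyset$, since all the $\hat\Delta_k$ vanish when the data lie close enough to the origin.

\section{Counterexamples to the unrestricted statement}\label{examples}

In both examples $\Delta_k=0$ for all $k$, so $\alpha_k=1$ and $s_k=\kappa_k=M_{G_k}=0$. The printed hypotheses of Theorem 1 of RSO hold once $n_1$ and $n_2$ are large, whatever the value of $T$. Each of the three conclusions then says that $\hat\Delta_k=0$ for all $k$. Note that $0$ minimizes \eqref{loss} if and only if $\|\hat\Sigma_{1k}-\hat\Sigma_{2k}\|_\infty\le\lambda_k$.

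\medskip
\noindent\textbf{Example 1 (bias).} Fix $p$ and $T$ with $p^{\eta-2}>T$. Let class 1 be standard white noise. Let class 2 have independent coordinates with autocovariance $2$ at lag $0$, $-1/2$ at lags $\pm T$, and $0$ elsewhere. Its SDM is $\{2-\cos(2\pi T\omega)\}\bI$, which equals $\bI$ at every Fourier frequency. However, a stretch of length $T$ from class 2 is white noise of variance $2$. As $n_1,n_2\to\infty$, we get $\hat\Sigma_{1k}-\hat\Sigma_{2k}\to-\bI$ in probability, while $\lambda_k\to0$. The probability of each conclusion therefore tends to zero, whereas the claimed lower bounds are positive constants.

No other estimator would help. The data have the same law as when class 2 really is white noise of variance $2$, and in that model $\Delta_k=-\bI/2$.

\medskip
\noindent\textbf{Example 2 (length).} Let both classes be standard white noise, so that the bias is zero. Fix the weights, $n_1$, $n_2$, and $p$ with $p^{\eta-2}>2$. Then $\lambda_k$ depends on neither $k$ nor $T$, and the vectors $z_j(\omega_k)$, $1\le k\le T'$, are independent standard complex Gaussian vectors. For $H<k\le T'-H$, the events $\{\|\hat\Sigma_{1k}-\hat\Sigma_{2k}\|_\infty>\lambda_k\}$ have a common positive probability that does not depend on $T$. They are independent for indices spaced more than $2H$ apart. Hence $\Prob[\hat\Delta_k=0\text{ for all }k]\to0$ as $T\to\infty$, and the bound $1-2/p^{\eta-2}$ fails.

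\section{Concluding remarks}\label{concl}

Lemma~\ref{det} applies to any $\ell_1$ penalized quadratic loss whose sample Hessian is positive semidefinite. Gaussianity enters only through the entrywise tail bound of Lemma~\ref{conc}, so other tail bounds can be substituted. We kept the constants of RSO in order to recover their statement, and made no attempt to optimize them. Like their theorems, ours concern the convex estimator with a prescribed tuning parameter. They do not cover data-driven tuning or the estimator with an added cross-entropy term.

\appendix
\section{Appendix: proofs and mathematical details}\label{app}

\begin{lemma}\label{det}
Let $\Gamma$ be positive definite and $\hat\Gamma$ positive semidefinite, both symmetric. Let $\Gamma x^*=b$ and $S=\supp x^*$, and define $\alpha,\kappa$ from $\Gamma$ and $S$ as in \eqref{ak}. Suppose that $\alpha>0$, $\lambda>0$ and
\[
\nu:=\|\hat b-b\|_\infty+3\|\hat\Gamma-\Gamma\|_\infty\|x^*\|_1\le\alpha\lambda/2 .
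\]
Then $F(x)=\frac12x^\top\hat\Gamma x-\hat b^\top x+\lambda\|x\|_1$ has a minimizer, and every minimizer $\hat x$ satisfies
\[
\supp\hat x\subseteq S,\qquad\|\hat x-x^*\|_\infty\le\kappa(\lambda+\nu).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: an $\ell_1$ bound.} The vector $r=\hat b-\hat\Gamma x^*=(\hat b-b)-(\hat\Gamma-\Gamma)x^*$ has $\|r\|_\infty\le\nu\le\lambda/2$. Expand $F$ about $x^*$ and drop the nonnegative quadratic term:
\[
F(x)-F(x^*)\ge-r^\top(x-x^*)+\lambda(\|x\|_1-\|x^*\|_1)\ge\tfrac\lambda2(\|x\|_1-3\|x^*\|_1).
\]
So $F$ attains its minimum, and every minimizer has $\|\hat x\|_1\le3\|x^*\|_1$.

\textit{Step 2: the population Hessian.} Optimality gives $\hat\Gamma\hat x-\hat b+\lambda\zeta=0$, where $\|\zeta\|_\infty\le1$ and $\zeta_i\hat x_i=|\hat x_i|$ for all $i$. Equivalently,
\[
g:=\Gamma(\hat x-x^*)=w-\lambda\zeta,\qquad\text{where }w=(\hat b-b)-(\hat\Gamma-\Gamma)\hat x .
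\]
By Step 1, $\|w\|_\infty\le\nu$. In particular, $\|g\|_\infty\le\lambda+\nu$.

\textit{Step 3: the support.} Put $y=\hat x_{S^c}$ and $R=\Gamma_{S^cS}\Gamma_{SS}^{-1}$, so that $\|R\|_{1,\infty}=1-\alpha$. Since $x^*_{S^c}=0$,
\[
g_{S^c}-Rg_S=(\Gamma_{S^cS^c}-R\Gamma_{SS^c})\,y .
\]
The matrix on the right is a Schur complement of $\Gamma$, and so is positive definite. Taking the inner product with $y$ gives
\[
0\le y^\top g_{S^c}-y^\top Rg_S\le\{(\nu-\lambda)+(1-\alpha)(\lambda+\nu)\}\|y\|_1=\{(2-\alpha)\nu-\alpha\lambda\}\|y\|_1 .
\]
The last coefficient is negative because $\nu\le\alpha\lambda/2$. Hence $y=0$.

\textit{Step 4: the error.} Now $(\hat x-x^*)_S=\Gamma_{SS}^{-1}g_S$, whose entries are at most $\kappa(\lambda+\nu)$ in absolute value.
\end{proof}

\begin{lemma}\label{conc}
Let $U_1,\ldots,U_N$ be independent copies of a real matrix $U$ with centered, jointly Gaussian entries. Suppose that the diagonal entries of $\E UU^\top$ are at most $\mu$, where $\mu>0$. For $0<u\le1$, each entry of $N^{-1}\sum_jU_jU_j^\top-\E UU^\top$ exceeds $u\mu$ in absolute value with probability at most $2e^{-Nu^2/8}$.
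\end{lemma}

\begin{proof}
Write two rows of $U$, possibly equal, as $(\bA\xi)^\top$ and $(\bB\xi)^\top$. Here $\xi$ is a standard Gaussian vector and $\|\bA\|_{\mathrm F}^2,\|\bB\|_{\mathrm F}^2\le\mu$. Let $(v_i)$ be an orthonormal eigenbasis of $(\bA^\top\bB+\bB^\top\bA)/2$, with eigenvalues $c_i=(\bA v_i)^\top\bB v_i$. The inner product of the two rows is $Q=\sum_ic_i(v_i^\top\xi)^2$. By Cauchy--Schwarz, $\sum_i|c_i|\le\|\bA\|_{\mathrm F}\|\bB\|_{\mathrm F}\le\mu$.

For a standard normal $Z$ and $|a|\le1/4$, we have $\ln\E e^{a(Z^2-1)}=-a-\frac12\ln(1-2a)\le2a^2$. Therefore $\ln\E e^{t(Q-\E Q)}\le2t^2\mu^2$ for $|t|\le1/(4\mu)$. Markov's inequality with $t=\pm u/(4\mu)$ bounds each tail of the average by $e^{-N(u^2/4-u^2/8)}=e^{-Nu^2/8}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:} Fix $k$ and omit it from the notation.

\textit{The event.} B1 and $A\le M/3$ give $\theta^{1/2}\le1/4$. By B2, the diagonal entries of $\E\hat\Sigma_l$ are then at most $5m_l/4$. Apply Lemma~\ref{conc} to \eqref{gram} with $\mu=5m_l/4$ and $u=4(L/n_l)^{1/2}\le1$. There are $8p^2$ entries in the two classes together. So, outside an event of probability at most $16p^2e^{-2L}=p^{2-2\eta}$, B2 yields
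\[
\|\hat\Sigma_l-\Sigma_l\|_\infty\le(5+1)\,m_l(L/n_l)^{1/2}\le\varepsilon_l/4\qquad(l=1,2).
\]
Assume these bounds from now on.

\textit{The hypothesis of Lemma~\ref{det}.} Take $x^*=\vect\Delta$. Since $\|\Sigma_l\|_\infty\le2M$ and $x^*_S=\Gamma_{SS}^{-1}b_S$,
\[
\|\hat b-b\|_\infty\le\frac{\varepsilon_1+\varepsilon_2}4,\qquad
\|\hat\Gamma-\Gamma\|_\infty\le2M\,\frac{\varepsilon_1+\varepsilon_2}4+\frac{\varepsilon_1\varepsilon_2}{16}\le\frac\tau2,\qquad
\|x^*\|_1\le4Ms\kappa .
\]
Thus
\begin{equation}\label{nu}
\nu\le(\varepsilon_1+\varepsilon_2)/4+6Ms\kappa\tau .
\end{equation}
The two terms in \eqref{lam} give $\alpha\lambda\ge6(\varepsilon_1+\varepsilon_2)$ and $\alpha\lambda\ge24Ms\kappa\tau$. Hence $\nu\le\alpha\lambda/24+\alpha\lambda/4\le\alpha\lambda/2$. Lemma~\ref{det} now gives the existence of a minimizer, part 1, and $\|\hat\Delta-\Delta\|_\infty\le\kappa(\lambda+\nu)$.

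\textit{The constant.} Put $\varepsilon=40\sqrt2M\theta^{1/2}$. Then $\varepsilon_l\le\varepsilon\le A$, by $m_l\le2M$ and B1. So $\tau\le\varepsilon(2M+A)$ and $\lambda\le\varepsilon\Lambda$. By \eqref{nu} and \eqref{MG},
\[
\kappa(\lambda+\nu)\le\varepsilon\big\{\kappa(\Lambda+\tfrac12)+6Ms\kappa^2(2M+A)\big\}\le M_G\,\theta^{1/2}.
\]
This is part 2. Part 3 follows because $\hat\Delta-\Delta$ has at most $s$ nonzero entries. A union bound over the $T'<T/2$ frequencies gives the simultaneous statement.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{screen}:} Work on the simultaneous event of Theorem~\ref{main}. Part 1 gives $\hat d_k=0$ for $\omega_k\notin\Omega$. Part 2 and B3 give $\hat d_k>0$ for $\omega_k\in\Omega$. If $T_0<T'$, the only infinite ratio is $\hat d_{(T_0+1)}/\hat d_{(T_0)}$, so $\hat T_0=T_0$. If $T_0=T'$, every $\hat d_k$ is zero. In either case $\hat d_{(\hat T_0)}=0$, and $\hat\Omega=\{\omega_k:\hat d_k>0\}=\Omega$.\hfill$\square$

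\end{document}
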